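\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\ev}[1]{\langle #1\rangle}
\title{The minimal number of jump operators for a uniform prior\\ in quantum state diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A generative model built on quantum state diffusion needs a forward process whose limiting ensemble of pure states, the prior, is known. The depolarizing channel has the uniform prior, but in dimension $d$ it uses $d^2-1$ monitored jump operators. We determine how far this number can be lowered, for time-independent Lindbladians with an arbitrary Hamiltonian. The least number of jump operators for which the diffusion converges to the exactly uniform ensemble is $d$ for odd $d$ and $d-1$ for even $d\ge6$. It is $3$ for $d=2$ and $4$ for $d=4$. If the diffusion must also be reversible, the least number is $2d-3$ for even $d\ge4$ and $2d-1$ otherwise. Our optimal reversible examples keep at least half of the depolarizing spectral gap at equal total jump rate. Linear lower bounds persist for non-uniform priors, provided that some jump operator is not scalar. Any stationary density in an explicit class, which contains the Scrooge, Gibbs-type and positive polynomial densities, requires at least $d-1$ jump operators. Reversibility with respect to any smooth positive density requires at least $d/2$. Conversely, $d$ jump operators produce the Scrooge ensemble of any full-rank state with simple spectrum. The lower bounds concern exact stationarity: with an unbounded Hamiltonian, one jump operator approximates the uniform ensemble in the weak sense.
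\end{abstract}

\section{Introduction}\label{sec: intro}
When the environment of a Markovian open system \cite{lindblad, gks} is observed by heterodyne detection, the conditional state stays pure and diffuses on complex projective space. This process is quantum state diffusion \cite{gisin, wiseman}. Each jump operator of the Lindbladian corresponds to one monitored output channel. Bompais, Gu\c{t}\u{a} and Garrahan \cite{bgg} and Vu and Rebentrost \cite{vr} derived the time reversal of diffusive trajectories and proposed it as a way to generate ensembles of pure states. To start the backward process, one samples from the ensemble to which the forward process converges. This prior therefore has to be known.

The analysis of \cite{vr} rests on the depolarizing channel. Its unravelling is a Brownian motion, so it is reversible and its prior is the uniform (Fubini-Study) measure. The price is that $d^2-1$ channels are monitored, which is $4^n-1$ for $n$ qubits. Other channels, their priors and their reversibility are left open in \cite{vr}. We ask how many jump operators are needed to keep the uniform prior, and whether a different prior can be much cheaper.

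The master equation does not answer this question. One Hermitian jump operator and a generic Hamiltonian already drive every density matrix to $I/d$. For the whole ensemble to be stationary, however, the squared expectation values of the jump operators must add up to a \emph{linear} function of the state (Lemma \ref{lem: divisibility}). This is a sum-of-squares identity, and we find the shortest such identities in every dimension (Lemma \ref{lem: squares}). They come from the multiplication of complex numbers when $d$ is odd, and of quaternions when $d\ge4$ is even. The resulting minimal numbers of jump operators (Theorem \ref{thm: uniform}) are
\begin{align}
\begin{array}{l|cccc}
 & d=2 & d=4 & d\ge3\text{ odd} & d\ge6\text{ even}\\ \hline
\text{uniform prior: }\kappa(d) & 3 & 4 & d & d-1\\
\text{uniform prior, reversible: }\mu(d) & 3 & 5 & 2d-1 & 2d-3
\end{array}
\label{eq: table}
\end{align}
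This table defines the functions $\kappa$ and $\mu$. For $n\ge3$ qubits, the $4^n-1$ channels can be reduced to $2^n-1$ and no further. The optimal reversible examples lose at most a factor of two in the spectral gap at equal total jump rate (Proposition \ref{prop: gap}). They are also optimal among homodyne schemes in which some measured quadrature is not scalar (Corollary \ref{cor: homodyne}).

We then turn to non-uniform priors, always assuming that some jump operator is not scalar. At least $d-1$ jump operators are needed for any stationary density of the closed form in Definition \ref{def: elementary}. For the Scrooge ensemble of a full-rank state, $2d-1$ always suffice, and $d$ suffice if the state has simple spectrum (Theorem \ref{thm: elementary}). Without any assumption on the form of the density, beyond smoothness and positivity, reversibility alone requires $d/2$ jump operators (Theorem \ref{thm: reversible}). In particular, few-body jump operators on many qubits give neither kind of prior. These statements are about exact stationarity, and Proposition \ref{prop: one} shows that they fail for weak approximation with unbounded Hamiltonians.

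Section \ref{sec: qsd} writes the generator in homogeneous coordinates and gives a criterion for convergence. Section \ref{sec: squares} connects stationarity with sums of squares. Sections \ref{sec: uniform} and \ref{sec: nonuniform} treat the uniform and the non-uniform priors, and Section \ref{sec: discussion} lists what remains open. The longer proofs are in Appendices \ref{app: convergence}--\ref{app: reversible}.

\paragraph{Comparison with earlier work.} Besides \cite{vr}, two recent papers construct monitored dynamics with a prescribed limiting ensemble. McKeever, Nazir and Miller \cite{mnm} obtain the uniform ensemble by homodyne detection of a complete basis of $d^2-1$ observables. Wu, Tong, Mao and Zhang \cite{wtmz} obtain the Scrooge ensemble of any state from a deformed unitary $1$-design, which has at least $d^2$ elements. Benoist, Lill and Vogel \cite{blv} find the uniform and Scrooge measures as invariant laws of certain randomized trajectories in discrete time. General conditions for a unique invariant law are given in \cite{bfpp}. For the uniform ensemble and full-rank Scrooge ensembles, our constructions lower the quadratic counts of \cite{vr, mnm, wtmz} to linear ones. We know of no earlier lower bound on the number of channels.

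On the algebraic side, the closest work is the theory of quadratic maps between spheres, due to Wood \cite{wood}, Lam \cite{lam} and Yiu \cite{yiu86, yiu94}; see also \cite{shapiro}. We take from it the ideas that the fibres of such a map are linear, that each fibre carries a norm-preserving bilinear map, and that the Hurwitz matrix equations can be applied to this map. Yiu \cite{yiu94} determined the least target dimension of a non-constant quadratic map between real spheres, which would give $2d-O(\log d)$ in Lemma \ref{lem: squares}. The exact value uses the invariance under the global phase and a degree argument. The doubling of the decay rate in Lemma \ref{lem: convergence} follows the argument of \cite{vr}.

\section{Quantum state diffusion in homogeneous coordinates}\label{sec: qsd}
Let $d\ge2$. A Hamiltonian $H$ and jump operators $L_1,\dots,L_K$, all independent of time, define the Lindbladian
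\begin{align*}
\cL(\rho)=G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger,\qquad G:=-iH-\frac12\sum_kL_k^\dagger L_k .
\end{align*}
We call the dynamics \emph{dissipative} if some $L_k$ is not a multiple of the identity. With $\ev O:=\ev{\psi|O|\psi}$ and $l_k:=\ev{L_k}$, quantum state diffusion is the It\^o equation \cite{gisin}
\begin{align}
|d\psi\rangle=\Big(G+\sum_k\bar l_kL_k-\frac12\sum_k|l_k|^2\Big)|\psi\rangle\,dt+\sum_k(L_k-l_k)|\psi\rangle\,d\xi_k,
\label{eq: qsd}
\end{align}
where $d\xi_j\,d\bar\xi_k=\delta_{jk}dt$ and $d\xi_j\,d\xi_k=0$. It defines a diffusion on $\cP=\CC\mathbb{P}^{d-1}$ with generator $\cW$ and transition operators $P_t$. Densities are taken with respect to the Fubini-Study probability measure $m$. The diffusion is \emph{reversible} with respect to a density $p$ if $\cW$ is symmetric in $L^2(p\,dm)$. In that case $p$ is stationary.

\paragraph{The generator.} A smooth function $F$ on $\CC^d\setminus\{0\}$ has \emph{degree} $s$ if $F(cz)=|c|^{2s}F(z)$ for all complex $c\neq0$. Functions on $\cP$ have degree zero, and $\int F\,dm$ is always evaluated on unit vectors. For a matrix $Y$ put
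\begin{align*}
\partial_Y:=\sum_i(Yz)_i\frac{\partial}{\partial z_i},\qquad \bar\partial_Y:=\sum_i\overline{(Yz)_i}\,\frac{\partial}{\partial\bar z_i},\qquad X_Y:=\partial_Y+\bar\partial_Y,
\end{align*}
and write $\partial_k:=\partial_{L_k}$. These operators preserve the degree, and every $\partial_Y$ commutes with every $\bar\partial_{Y'}$. It\^o's formula gives, for $f$ of degree zero,
\begin{align}
\cW f=\sum_k\partial_k\bar\partial_kf+X_Gf+\sum_k\big(\bar l_k\,\partial_kf+l_k\,\bar\partial_kf\big).
\label{eq: W}
\end{align}
The nonlinear terms disappear on functions of degree one. Indeed, the operator $\cG:=\sum_k\partial_k\bar\partial_k+X_G$ satisfies
\begin{align}
\cG\ev{z|O|z}=\ev{z|\cL^\dagger(O)|z},\qquad \cG\big(|z|^2f\big)=|z|^2\,\cW f,
\label{eq: G}
\end{align}
where the second identity follows from $\cG|z|^2=0$ and $\partial_k|z|^2=l_k|z|^2$.

On $\cP$, the divergence of $X_Y$ is $2\re(\tr Y-d\ev Y)$ \cite[Lemma 2]{vr}. Hence that of $\partial_Y=(X_Y-iX_{iY})/2$ is $\tr Y-d\ev Y$. If $\Phi=|z|^{-2d}g$ has degree $-d$, then $(\partial_Y+\tr Y)\Phi=\mathrm{div}(g\,\partial_Y)$ on unit vectors, so that
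\begin{align}
\int(\partial_Y+\tr Y)\Phi\,dm=0=\int\big(\bar\partial_Y+\overline{\tr Y}\big)\Phi\,dm .
\label{eq: parts}
\end{align}
It follows that a smooth density $p$ is stationary if and only if $\varphi:=p\,|z|^{-2(d+1)}$ solves
\begin{align}
\cG^*\varphi=0,\qquad \cG^*:=\sum_k(\partial_k+\tr L_k)\big(\bar\partial_k+\overline{\tr L_k}\big)-X_G-2\re\tr G .
\label{eq: stationary}
\end{align}

\paragraph{Counting jump operators.} The substitution $L_k\to L_k+c$, $G\to G-\bar cL_k-|c|^2/2$ does not change $\cG$ on functions of degree one. We can therefore make the jump operators traceless at the cost of changing $H$. Expand them as $L_k=\sum_ac_{ka}S_a$ in an orthonormal basis $S_a$ of traceless Hermitian matrices. The Kossakowski matrix $C_{ab}:=\sum_kc_{ka}\bar c_{kb}$ is uniquely determined by $\cL$ \cite{gks}, and $\cL$ and $\cW$ determine each other. The least number of jump operators that produces a given diffusion is thus $\operatorname{rank}C$. For the Brownian motion this rank is $d^2-1$. We call $\tr C$ the \emph{total jump rate}.

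\paragraph{Universal priors.} We say that $p$ is a \emph{universal prior} if the transition densities $P_t(x,y)$ exist and tend to $p(y)$ uniformly in $x$ and $y$. Suppose that the exact backward process is started at time $T$ from $p$ in place of the forward density $p_T$. By Bayes' rule, its output is $\hat p_0=p_0\,P_T(p/p_T)$ \cite[Section 5.2]{vr}. The following criterion, proved in Appendix \ref{app: convergence} by standard arguments, covers all our examples.

\begin{lemma}[Convergence]\label{lem: convergence}
Let $p$ be a smooth positive stationary density. Assume the \emph{bracket condition}: the smallest complex Lie algebra that contains $I$ and the $L_k$ and is stable under $[G,\cdot\,]$ is $\CC^{d\times d}$. Then there are $c,\lambda>0$ such that
\begin{align}
\sup_{x,y}|P_t(x,y)-p(y)|\le c\,e^{-\lambda t},\qquad t\ge1 .
\label{eq: convergence}
\end{align}
For every $\lambda>0$ for which such a bound holds, $\hat p_0/p_0=1+O(e^{-2\lambda T})$ as $T\to\infty$, uniformly in the state and in $p_0$.
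\end{lemma}

\section{Stationary densities and sums of squares}\label{sec: squares}
\begin{definition}\label{def: elementary}
A density is \emph{elementary} if it has the form
\begin{align*}
p(\psi)=R(\psi)\,e^{U(\psi)}\prod_{i}\ev{B_i}^{\beta_i}.
\end{align*}
Here $R>0$ and $U$ are real-valued polynomials in the entries of $\kb\psi\psi$, the $B_i$ are finitely many positive definite matrices, and the $\beta_i$ are real.
\end{definition}

Examples are the uniform density and the Gibbs-type densities proportional to $e^{-\ev O}$. Another is the Scrooge density $p_\sigma\propto\ev{\sigma^{-1}}^{-(d+1)}$ of a full-rank state $\sigma$. Its density matrix is $\sigma$ \cite{jrw}, and it is uniform when $\sigma=I/d$.

The function $\varphi$ in \eqref{eq: stationary} has negative degree. If $p$ is elementary and we treat $z$ and $\bar z$ as independent variables, then $\varphi$ must be singular along some quadric $\ev{z|B|z}=0$. The most singular term of \eqref{eq: stationary} has to cancel on its own, and the Hamiltonian does not enter it. This leads to the next lemma, proved in Appendix \ref{app: divisibility}.

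\begin{lemma}[Divisibility]\label{lem: divisibility}
\leavevmode
\begin{enumerate}
\item If an elementary density is stationary, there are a positive definite $B$ and a Hermitian $Q$ such that
\begin{align}
\sum_k\big|\ev{z|BL_k|z}\big|^2=\ev{z|B|z}\,\ev{z|Q|z}\qquad\text{for all }z\in\CC^d .
\label{eq: divisibility}
\end{align}
\item The Scrooge density $p_\sigma$ is stationary if and only if $\cL(\sigma)=0$ and \eqref{eq: divisibility} holds with $B=\sigma^{-1}$ and some Hermitian $Q$.
\end{enumerate}
\end{lemma}

For the uniform density, \eqref{eq: divisibility} says that $\sum_k|l_k|^2$ is the expectation value of a fixed observable. Each $|l_k|^2$ is a sum of two real squares, so we need to know how many squares such an identity must contain.

\begin{lemma}[Sums of squares]\label{lem: squares}
Let $A_1,\dots,A_M$ and $Q$ be Hermitian $d\times d$ matrices, with the $A_j$ not all scalar. Assume that $\sum_j\ev{A_j}^2=\ev Q$ for every pure state.
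\begin{enumerate}
\item Then $M\ge\mu(d)$.
\item If $d=4$ and $M\le6$, the real span of $I$ and the $A_j$ equals the real span of $I$ and five pairwise anticommuting Hermitian unitaries.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app: squares}, and it runs as follows. The fibres of the map $\psi\mapsto(\ev{A_j})_j$ are linear subspaces. If the smallest fibre has dimension $h$, the map has rank $2(d-h)$, and a degree argument shows that $M$ is strictly larger than this rank. The same fibre produces $2h-1$ anticommuting complex structures. These are compatible with multiplication by $i$ only if $h=1$, or if $h=2$ and $d$ is even.

\section{The uniform prior}\label{sec: uniform}
\begin{theorem}[Minimal number of jump operators]\label{thm: uniform}
Let $d\ge2$, and let $\kappa(d)$ and $\mu(d)$ be given by \eqref{eq: table}.
\begin{enumerate}
\item If the diffusion \eqref{eq: qsd} is dissipative and $m$ is stationary, then $K\ge\kappa(d)$. If it is also reversible with respect to $m$, then $K\ge\mu(d)$.
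\item Each bound is attained by a diffusion with $H=0$ that satisfies \eqref{eq: convergence} with $p=1$, and hence has the uniform density as a universal prior.
\end{enumerate}
\end{theorem}
The three subsections below prove the lower bounds and give the two constructions.

\subsection{Lower bounds}\label{subsec: lower}
Take the $L_k$ traceless, and let $V$ be the real span of the matrices $L_k+L_k^\dagger$ and $i(L_k-L_k^\dagger)$. Its dimension is $M:=\operatorname{rank}\re C\le2K$. Diagonalizing $\re C$ gives a basis $A_1,\dots,A_M$ of $V$ such that
\begin{align*}
\sum_k|l_k|^2=\sum_{a,b}\re C_{ab}\,\ev{S_a}\ev{S_b}=\sum_{j=1}^M\ev{A_j}^2 .
\end{align*}
By Lemmas \ref{lem: divisibility} and \ref{lem: squares},
\begin{align}
2K\ge M\ge\mu(d),\qquad \cL(I)=\sum_k[L_k,L_k^\dagger]=0 .
\label{eq: two conditions}
\end{align}
Since $\lceil\mu(d)/2\rceil=\kappa(d)$ for $d\ne2,4$, this proves the first bound in those dimensions.

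Suppose that $d=2$, or that $d=4$ and $K\le3$. By Lemma \ref{lem: squares}, $V$ has a basis of pairwise anticommuting Hermitian unitaries $\gamma_a$, with $M=3$ or $M=5$ respectively. After normalization we include them in the basis $S_a$. A product of two or four distinct $\gamma_a$ is traceless, so the products $\gamma_a\gamma_b$ with $a<b$ are orthogonal to each other. The second condition in \eqref{eq: two conditions} reads $\sum_{a<b}\operatorname{Im}C_{ab}\,\gamma_a\gamma_b=0$. Thus $C$ is real and $K\ge\operatorname{rank}C=M$. This gives $K\ge3$ for $d=2$, and it excludes $K\le3$ for $d=4$.

Finally, suppose that $\cW$ is symmetric in $L^2(m)$. We test the symmetry on expectation values, using \eqref{eq: G} and
\begin{align*}
\int\ev O\ev{O'}\,dm=\frac{\tr(OO')+\tr O\,\tr O'}{d(d+1)} .
\end{align*}
Since $\cL(I)=0$, the matrices $\cL^\dagger(O)$ are traceless, and we obtain $\cL^\dagger=\cL$. Again because $\cL(I)=0$, the map $\cL^\dagger$ is a Lindbladian with jump operators $L_k^\dagger$, whose Kossakowski matrix is $\bar C$. Hence $C$ is real and $K\ge M\ge\mu(d)$. This proves part 1 of Theorem \ref{thm: uniform}.

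\subsection{Construction with $\kappa(d)$ jump operators}\label{subsec: construction}
For $d=2$ the depolarizing channel attains both bounds, so let $d\ge3$. By Lemmas \ref{lem: convergence} and \ref{lem: divisibility}, we have to check three things: that $\sum_k|l_k|^2$ is an expectation value, that $\sum_k[L_k,L_k^\dagger]=0$, and the bracket condition.

Our building block is the pair of operators attached to four vectors $(v,w,e,f)$,
\begin{align}
L=\kb ve-\kb fw,\qquad L'=\kb vf+\kb ew .
\label{eq: pair}
\end{align}
The cross terms in $|\ev L|^2+|\ev{L'}|^2$ cancel, which leaves Euler's four-square identity
\begin{align}
|\ev L|^2+|\ev{L'}|^2=\big(|\ev{v|\psi}|^2+|\ev{w|\psi}|^2\big)\big(|\ev{e|\psi}|^2+|\ev{f|\psi}|^2\big).
\label{eq: euler}
\end{align}
If $e,f$ are orthonormal and orthogonal to $v,w$, and $\Pi:=\kb ee+\kb ff$, then
\begin{align}
LL^\dagger+L'L'^\dagger=2\kb vv+|w|^2\,\Pi,\qquad L^\dagger L+L'^\dagger L'=2\kb ww+|v|^2\,\Pi .
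\label{eq: pair products}
\end{align}

Let $h=1$ for odd $d$ and $h=2$ for even $d$, and put $r:=(d-h)/2$. Let $P$ project onto the first $h$ basis vectors, whose span we call the \emph{hub}. Choose an orthonormal basis $e_1,f_1,\dots,e_r,f_r$ of its orthogonal complement. In the hub, take
\begin{align*}
v_j=w_j=\tfrac1{\sqrt2}|1\rangle\quad(h=1),\qquad
v_j=\begin{pmatrix}\cos\frac{\pi j}r\\[2pt] \sin\frac{\pi j}r\end{pmatrix},\quad
w_j=\begin{pmatrix}-\sin\frac{\pi j}r\\[2pt] \cos\frac{\pi j}r\end{pmatrix}\quad(h=2).
\end{align*}
In both cases $\kb{v_j}{v_j}+\kb{w_j}{w_j}=P$ and $|v_j|^2=|w_j|^2=h/2$. Let $L_j,L_j'$ be the pair attached to $(v_j,w_j,e_j,f_j)$. By \eqref{eq: euler},
\begin{align}
\sum_{j=1}^r\big(|\ev{L_j}|^2+|\ev{L'_j}|^2\big)=\ev P\big(1-\ev P\big).
\label{eq: hub sum}
\end{align}

\paragraph{The case $d\neq4$.} We use the jump operators $P,L_1,L_1',\dots,L_r,L_r'$, of which there are $2r+1=\kappa(d)$. By \eqref{eq: hub sum}, $\sum_k|l_k|^2=\ev P$. By \eqref{eq: pair products}, the commutators add up to $2\sum_j(\kb{v_j}{v_j}-\kb{w_j}{w_j})$. This is zero term by term if $h=1$. If $h=2$, then $r\ge2$, and it is zero because $\sum_je^{2\pi ij/r}=0$.

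Taking brackets with $P$ separates the two rank-one terms of each operator in \eqref{eq: pair}. For $h=1$, these terms span all matrices that are block off-diagonal with respect to $P$. For $h=2$, the Lie algebra also contains $[\kb{v_j}{e_j},\kb{e_j}{w_j}]=\kb{v_j}{w_j}$. For $j=1,2$ these are nilpotent matrices with different ranges, so they generate $\mathfrak{sl}_2$ on the hub. Brackets with $\mathfrak{sl}_2$ then give all block off-diagonal matrices. Such matrices generate $\mathfrak{sl}_d$, so the bracket condition holds.

\paragraph{The case $d=4$.} Put $v=\sqrt3|1\rangle+|2\rangle$ and $w=|1\rangle+\sqrt3|2\rangle$, and take the pairs attached to $(v,w,|2\rangle,|1\rangle)$ and $(v,w,|3\rangle,|4\rangle)$. With $E_{ij}:=\kb ij$, the four jump operators are
\begin{align*}
E_{22}-E_{11},\qquad \sqrt3\,(E_{11}+E_{22})+2E_{21},\qquad \kb v3-\kb4w,\qquad \kb v4+\kb3w .
\end{align*}
By \eqref{eq: euler}, $\sum_k|l_k|^2=|\ev{v|\psi}|^2+|\ev{w|\psi}|^2$. The first pair contributes $4(E_{22}-E_{11})$ to the sum of commutators. The second contributes $2(\kb vv-\kb ww)=4(E_{11}-E_{22})$, so the sum vanishes. The bracket of the first two operators is $4E_{21}$, so the Lie algebra contains $E_{11}$ and $E_{22}$. Brackets with these split the last two operators into the eight block off-diagonal matrix units. The bracket condition follows.

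\subsection{Reversible construction with $\mu(d)$ jump operators}\label{subsec: reversible construction}
For every $d\ge3$, including $d=4$, take $H=0$ and the Hermitian jump operators
\begin{align}
P-\tfrac12I,\qquad \frac{L_j+L_j^\dagger}2,\quad\frac{L_j-L_j^\dagger}{2i},\quad\frac{L'_j+L_j'^\dagger}2,\quad\frac{L'_j-L_j'^\dagger}{2i}\qquad(j=1,\dots,r),
\label{eq: hermitian family}
\end{align}
with the pairs of \eqref{eq: hub sum}. We denote them by $A_k$. There are $4r+1=\mu(d)$ of them. Their span contains the $L_j,L'_j$ and their adjoints. Brackets with $P$ therefore give all block off-diagonal matrices, and the bracket condition holds.

By \eqref{eq: hub sum}, $\sum_k\ev{A_k}^2=1/4$. The operator $\sum_kA_k\otimes A_k$ preserves the symmetric subspace, and an operator on that subspace is determined by its expectation values in the vectors $z\otimes z$. Hence
\begin{align}
\sum_kA_kz\otimes A_kz=\tfrac14\,z\otimes z .
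\label{eq: tensor identity}
\end{align}
For $F$ of degree one this implies
\begin{align}
\sum_k\big(\partial_{A_k}^2-\partial_{A_k^2}\big)F=\frac14\sum_{i,j}z_iz_j\frac{\partial^2F}{\partial z_i\partial z_j}=0 .
\label{eq: holomorphic hessian}
\end{align}
Now $\frac12X_{iA}^2=\partial_A\bar\partial_A-\frac12\partial_A^2-\frac12\bar\partial_A^2$ and $G=-\frac12\sum_kA_k^2$, so $\cG F=\frac12\sum_kX_{iA_k}^2F$. The fields $X_{iA_k}$ generate unitary rotations and preserve $|z|^2$. Therefore
\begin{align}
\cW=\frac12\sum_kX_{iA_k}^2 .
\label{eq: sum of rotations}
\end{align}
Rotations preserve $m$, so the diffusion is reversible with respect to $m$. Together with Lemma \ref{lem: convergence}, this completes the proof of Theorem \ref{thm: uniform}.

Equation \eqref{eq: sum of rotations} also controls the spectrum. We compare it with the depolarizing channel at the same total jump rate. In the notation of \cite{vr}, that channel has $\tr C=2\gamma(d^2-1)$ and spectral gap $\lambda_{\rm dep}=2\gamma d$. The next result is proved in Appendix \ref{app: gap}.

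\begin{proposition}[Spectral gap]\label{prop: gap}
For $d\ge3$, the diffusion with $H=0$ and the jump operators \eqref{eq: hermitian family} has spectral gap
\begin{align*}
\lambda=\frac h2=\frac{d-1}{2(d-h)}\,\lambda_{\rm dep}\ge\frac12\lambda_{\rm dep}
\end{align*}
in $L^2(m)$, where $\lambda_{\rm dep}$ is the gap of the depolarizing channel with the same total jump rate. The bound \eqref{eq: convergence} holds with this $\lambda$ and a constant depending on $d$. Hence the backward process forgets the uniform prior at rate at least $2\lambda$.
\end{proposition}

The papers \cite{bgg, mnm, wtmz} use homodyne detection, with one real noise for each jump operator. This process is obtained from the linear equation $dz=Gz\,dt+\sum_kL_kz\,dW_k$ by normalizing $z$ and weighting the paths by $|z|^2$ \cite{wiseman, bfpp}. Its generator is thus given by \eqref{eq: G} with $\cG$ replaced by
\begin{align*}
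\cG_{\rm hom}=\cG+\frac12\sum_k\big(\partial_k^2-\partial_{L_k^2}+\bar\partial_k^2-\bar\partial_{L_k^2}\big).
\end{align*}
If every quadrature $L_k+L_k^\dagger$ is scalar, the record carries no information and the evolution is a random unitary one. In all other cases the count is again exact.

\begin{corollary}[Homodyne detection]\label{cor: homodyne}
If some $L_k+L_k^\dagger$ is not scalar and $m$ is stationary for the homodyne process, then $K\ge\mu(d)$. In every dimension the bound is attained by such a process with the uniform universal prior.
\end{corollary}
\begin{proof}
The adjoint of $\cG_{\rm hom}$ has the form $\frac12\sum_kX_{L_k}^2+X_Y+c$ for a matrix $Y$ and a real $c$. Applied to $|z|^{-2(d+1)}$ and evaluated on unit vectors, it gives $\frac12(d+1)(d+2)\sum_k\ev{L_k+L_k^\dagger}^2$ plus the expectation value of a fixed observable. This must vanish, so Lemma \ref{lem: squares} applies. For the operators \eqref{eq: hermitian family}, and for half the Pauli matrices when $d=2$, equation \eqref{eq: holomorphic hessian} holds. The homodyne and heterodyne generators then coincide.
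\end{proof}

\section{Non-uniform priors}\label{sec: nonuniform}
\subsection{Elementary densities}
\begin{theorem}[Elementary priors]\label{thm: elementary}
\leavevmode
\begin{enumerate}
\item If the diffusion \eqref{eq: qsd} is dissipative and has an elementary stationary density, then $K\ge\lceil\mu(d)/2\rceil$. This bound is $d-1$ for even $d\ge4$ and $d$ otherwise.
\item For every full-rank state $\sigma$, the Scrooge density $p_\sigma$ is a universal prior of a diffusion with $2d-1$ jump operators. If $\sigma$ has simple spectrum, $d$ jump operators suffice.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, substitute $y=B^{1/2}z$ in \eqref{eq: divisibility}, and apply Lemma \ref{lem: squares} to the $2K$ Hermitian real and imaginary parts of the matrices $B^{1/2}L_kB^{-1/2}$.

For part 2, write $\sigma=\sum_js_jE_{jj}$. By Lemmas \ref{lem: convergence} and \ref{lem: divisibility}, it is enough to check \eqref{eq: divisibility} with $B=\sigma^{-1}$, the equation $\cL(\sigma)=0$ and the bracket condition. First take $H=0$ and the jump operators
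\begin{align*}
E_{11},\qquad \sqrt{\frac{s_1}{s_1+s_j}}\,E_{1j},\qquad\sqrt{\frac{s_j}{s_1+s_j}}\,E_{j1}\qquad(j=2,\dots,d).
\end{align*}
They satisfy the bracket condition. Their rates are in detailed balance with $(s_j)$, so $\cL(\sigma)=0$. Moreover,
\begin{align*}
\sum_k|\ev{z|\sigma^{-1}L_k|z}|^2=\frac{|z_1|^4}{s_1^2}+\sum_{j\ge2}\frac{|z_1|^2|z_j|^2}{s_1s_j}=\frac{|z_1|^2}{s_1}\,\ev{z|\sigma^{-1}|z}.
\end{align*}

If the $s_j$ are distinct, let $u=d^{-1/2}\sum_j|j\rangle$ and take
\begin{align*}
L_j=s_j^{-1/2}\kb uj\quad(j=1,\dots,d),\qquad H=\sum_{j\ne k}\frac{i}{s_j-s_k}\,E_{jk}.
\end{align*}
The left-hand side of \eqref{eq: divisibility} is $|\ev{z|\sigma^{-1}|u}|^2\ev{z|\sigma^{-1}|z}$. Also $\sum_jL_j^\dagger L_j=\sigma^{-1}$, so $\cL(\sigma)=-i[H,\sigma]+d\kb uu-I=0$.

It remains to check the bracket condition. The Lie algebra contains $\kb uy$ for all $y$. By induction with $[G,\cdot\,]$, it contains $\kb{G^nu}y$ for all $n$ and $y$. Suppose that the vectors $G^nu$ do not span $\CC^d$. Then their orthogonal complement contains a vector $v\neq0$ with $G^\dagger v=\theta v$. From $0=\ev{v|\cL(\sigma)|v}=2\re\theta\,\ev{v|\sigma|v}$ we get $\re\theta=0$. This contradicts $G+G^\dagger=-\sigma^{-1}<0$.
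\end{proof}

\subsection{Reversibility with an arbitrary density}
A prior without a closed form escapes Theorem \ref{thm: elementary}. Reversibility is restrictive for a different reason: it forces the drift to be a combination of the noise directions at every state. With fewer than $d/2$ directions, this produces a common eigenvector of $G^\dagger$ and all the $L_k^\dagger$, which is incompatible with a positive stationary density. Appendix \ref{app: reversible} gives the details.

\begin{theorem}[Reversible priors]\label{thm: reversible}
If the diffusion \eqref{eq: qsd} is dissipative and reversible with respect to a smooth positive density on $\cP$, then $K\ge d/2$.
\end{theorem}

For an application, consider $n$ qubits and jump operators that are sums of terms acting on at most $q$ qubits each. Counting Pauli strings gives $\operatorname{rank}C\le(3n+1)^q$. Once $(3n+1)^q<2^{n-1}$, no such dissipative diffusion has an elementary stationary density, and none is reversible with respect to a smooth positive density. This holds for every Hamiltonian, local or not. The assumption on the density is needed: independent single-qubit depolarizing channels are reversible with respect to a measure carried by the product states.

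\subsection{Approximate stationarity}
The lower bounds use exact stationarity. The following example, based on the secular averaging familiar from weak coupling theory \cite{davies}, shows that they cannot extend to weak approximation unless the Hamiltonian is restricted.

\begin{proposition}[One jump operator]\label{prop: one}
Let $L=\sum_jjE_{jj}+2^{-1/2}\sum_{j\ne k}|j-k|\,E_{jk}$, and let $H_0$ be real diagonal with rationally independent entries. Let $\nu_\Omega$ be any stationary law of \eqref{eq: qsd} with the single jump operator $L$ and the Hamiltonian $\Omega H_0$. Then $\nu_\Omega\to m$ weakly as $\Omega\to\infty$.
\end{proposition}
\begin{proof}
The generator is $\cW_0+\Omega X_{-iH_0}$. Let $\nu$ be a weak limit point of $\nu_\Omega$. Dividing the stationarity equation by $\Omega$ gives $\int X_{-iH_0}f\,d\nu=0$ for all smooth $f$. So $\nu$ is invariant under $e^{-itH_0}$, and by density under all diagonal unitaries. If $f$ is invariant under these unitaries, the term with $\Omega$ is absent and $\int\cW_0f\,d\nu=0$.

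Let $\cW_{\rm av}$ and $f_{\rm av}$ be the averages of $\cW_0$ and of a smooth $f$ over the diagonal unitaries. Then $\int\cW_{\rm av}f\,d\nu=\int\cW_0f_{\rm av}\,d\nu=0$, so $\nu$ is stationary for $\cW_{\rm av}$. Averaging removes the cross terms in $L\otimes\bar L$. Hence $\cW_{\rm av}$ is the generator with the jump operators $\sum_jjE_{jj}$ and $2^{-1/2}|j-k|E_{jk}$, $j\ne k$. These satisfy the bracket condition and $\cL(I)=0$. With $x_j=|\psi_j|^2$, their squared expectation values add up to
\begin{align*}
\Big(\sum_jjx_j\Big)^2+\frac12\sum_{j,k}(j-k)^2x_jx_k=\sum_jj^2x_j .
\end{align*}
Lemmas \ref{lem: convergence} and \ref{lem: divisibility} now give $\nu=m$.
\end{proof}

\section{Discussion}\label{sec: discussion}
The depolarizing unravelling has three properties that are used in \cite{vr}, and their costs differ. Being a Brownian motion takes $d^2-1$ jump operators. Converging reversibly to the uniform ensemble takes $\mu(d)\approx2d$, and converging to it at all takes $\kappa(d)\approx d$. Passing to another elementary prior, or to another smooth positive reversible one, cannot bring the cost below order $d$.

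Some questions are not settled here. For Scrooge ensembles with simple spectrum, our two bounds agree for odd $d$ and for $d=2$, and differ by one otherwise. For degenerate spectra they differ by about a factor of two. For reversible diffusions with a freely chosen prior, the minimum lies between $d/2$ and $\mu(d)$.

Proposition \ref{prop: gap} compares channels at equal total jump rate. In our examples the hub decays faster than the other states by a factor of order $d$. We do not know how many jump operators are needed for a comparable gap if one fixes the operator norm of $\sum_kL_k^\dagger L_k$ instead. The discretization bound of \cite{vr} uses covariance under the whole unitary group, which our examples lack for $d\ge3$, and we have not extended it to them. Finally, Proposition \ref{prop: one} leaves open the trade-off between the number of channels, the strength of the Hamiltonian and the accuracy of an approximate prior.

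\begin{thebibliography}{99}
\bibitem{lindblad} G. Lindblad, On the generators of quantum dynamical semigroups, Commun. Math. Phys. 48, 119 (1976).
\bibitem{gks} V. Gorini, A. Kossakowski and E. C. G. Sudarshan, Completely positive dynamical semigroups of $N$-level systems, J. Math. Phys. 17, 821 (1976).
\bibitem{gisin} N. Gisin and I. C. Percival, The quantum-state diffusion model applied to open systems, J. Phys. A 25, 5677 (1992).
\bibitem{wiseman} H. M. Wiseman and G. J. Milburn, \emph{Quantum Measurement and Control}, Cambridge University Press (2010).
\bibitem{bgg} M. Bompais, M. Gu\c{t}\u{a} and J. P. Garrahan, Generating quantum ensembles via reverse-time quantum diffusions, arXiv:2606.03848.
\bibitem{vr} D.-L. Vu and P. Rebentrost, Reverse quantum state diffusion from differential geometry, arXiv:2609.39861.
\bibitem{mnm} T. McKeever, A. Nazir and H. J. D. Miller, Generating uniform quantum state ensembles with continuous measurement, arXiv:2606.31848.
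\bibitem{wtmz} Y. Wu, Y. Tong, L. Mao and P. Zhang, Exact Hilbert-space ergodicity from continuous monitoring, arXiv:2606.29042.
\bibitem{blv} T. Benoist, S. Lill and C. Vogel, Invariant measures of randomized quantum trajectories, arXiv:2603.28664.
\bibitem{bfpp} T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, Invariant measure for stochastic Schr\"odinger equations, arXiv:1907.08485.
\bibitem{wood} R. Wood, Polynomial maps from spheres to spheres, Invent. Math. 5, 163 (1968).
\bibitem{lam} K. Y. Lam, Some new results on composition of quadratic forms, Invent. Math. 79, 467 (1985).
\bibitem{yiu86} P. Y. H. Yiu, Quadratic forms between spheres and the non-existence of sums of squares formulae, Math. Proc. Cambridge Philos. Soc. 100, 493 (1986).
\bibitem{yiu94} P. Yiu, Quadratic forms between Euclidean spheres, Manuscripta Math. 83, 171 (1994).
\bibitem{shapiro} D. B. Shapiro, \emph{Compositions of Quadratic Forms}, de Gruyter (2000).
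\bibitem{jrw} R. Jozsa, D. Robb and W. K. Wootters, Lower bound for accessible information in quantum mechanics, Phys. Rev. A 49, 668 (1994).
\bibitem{davies} E. B. Davies, Markovian master equations, Commun. Math. Phys. 39, 91 (1974).
\bibitem{hormander} L. H\"ormander, Hypoelliptic second order differential equations, Acta Math. 119, 147 (1967).
\bibitem{ik} K. Ichihara and H. Kunita, A classification of the second order degenerate elliptic operators and its probabilistic characterization, Z. Wahrsch. Verw. Gebiete 30, 235 (1974).
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem: convergence}}\label{app: convergence}
We use H\"ormander's theorem in the following form \cite{hormander, ik}. Consider the generator $V_0+\frac12\sum_{a\ge1}V_a^2$ on a compact manifold. Suppose that the fields $V_a$, $a\ge1$, and their iterated brackets with each other and with $V_0$ span every tangent space. Then for $t>0$ the diffusion has a transition density $P_t(x,y)$ that is smooth in $(x,y)$.

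\begin{proof}
Since $\partial_k\bar\partial_k=\frac14(X_{L_k}^2+X_{iL_k}^2)$, the generator \eqref{eq: W} has this form with the noise fields $X_{L_k}/\sqrt2$ and $X_{iL_k}/\sqrt2$. The field $V_0-X_G$ is a combination of them with smooth coefficients. Let $\mathcal M$ be the smallest set of vector fields that contains the noise fields, is both a $C^\infty(\cP)$-module and a Lie algebra, and is stable under $[V_0,\cdot\,]$. It is also stable under $[X_G,\cdot\,]$. Because $[X_Y,X_{Y'}]=-X_{[Y,Y']}$ and $X_I=X_{iI}=0$ on $\cP$, the bracket condition puts every $X_Y$ in $\mathcal M$. These fields span every tangent space. So $P_t(x,y)$ is smooth, and $P_1$ is a compact contraction on the continuous complex functions.

We claim that $P_1$ has spectral radius less than one on the invariant subspace where $\int fp\,dm=0$. Otherwise it has an eigenvalue of modulus one there. The eigenspace is finite dimensional, consists of smooth functions and is invariant under all $P_t$. It therefore contains a function $f\ne0$ with $\cW f=i\theta f$ for a real $\theta$. By stationarity,
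\begin{align*}
0=\int\cW|f|^2\,p\,dm=\frac12\sum_k\int\big(|X_{L_k}f|^2+|X_{iL_k}f|^2\big)\,p\,dm .
\end{align*}
Thus the noise fields annihilate $f$, and $V_0f=i\theta f$. The fields that annihilate $f$ then form a module and a Lie algebra that is stable under $[V_0,\cdot\,]$, so they include $\mathcal M$. Hence $f$ is constant, and so zero. This contradiction proves the claim. Applying the resulting exponential decay to the functions $P_1(\cdot,y)-p(y)$ gives \eqref{eq: convergence}.

For the last statement, write $p_T=p\,(1+\epsilon)$. Then $\sup|\epsilon|=O(e^{-\lambda T})$ and $\int\epsilon\,p\,dm=0$. For large $T$,
\begin{align*}
P_T\Big(\frac p{p_T}\Big)(x)=1-\int\big(P_T(x,y)-p(y)\big)\,\epsilon(y)\,dm(y)+P_T\Big(\frac{\epsilon^2}{1+\epsilon}\Big)(x),
\end{align*}
and both corrections are $O(e^{-2\lambda T})$.
\end{proof}

\section{Proof of Lemma \ref{lem: divisibility}}\label{app: divisibility}
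We work in the polynomial ring $\CC[z,\bar z]$ and its field of fractions. A positive definite Hermitian form is a quadratic form of rank $2d\ge4$ in these variables. It is therefore irreducible, and the order of a pole along it is well defined.

\begin{proof}
For an elementary $p$, the function $\varphi=p\,|z|^{-2(d+1)}$ can be written as
\begin{align*}
\varphi=R_0\,\exp\big(U_0/b_0^{\,s}\big)\prod_{i\ge0}b_i^{-\alpha_i}.
\end{align*}
Here $b_0=|z|^2$, and the $b_i$ are pairwise non-proportional positive definite Hermitian forms. The polynomial $R_0$ has some degree $s_0\ge0$ and is divisible by no $b_i$. Either $s=0$ and $U_0$ is constant, or $s\ge1$ and $U_0$ is a polynomial not divisible by $b_0$. Comparing degrees gives $\sum_i\alpha_i=d+1+s_0>0$.

Dividing \eqref{eq: stationary} by $\varphi$ gives an identity between rational functions,
\begin{align}
\sum_k(\partial_k\log\varphi)(\bar\partial_k\log\varphi)+\sum_k\partial_k\bar\partial_k\log\varphi+X_Y\log\varphi+c=0,
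\label{eq: rational identity}
\end{align}
for some matrix $Y$ and constant $c$. There are two cases.

If $s\ge1$, take $b=b_0$. The left-hand side of \eqref{eq: rational identity} is $s^2U_0^2\,b^{-2s-2}\sum_k|\partial_kb|^2$, plus terms with a pole of order at most $\max(2s+1,s+2)=2s+1$ along $b$.

If $s=0$, take $b=b_i$ with $\alpha_i>0$. The left-hand side is $\alpha_i(\alpha_i+1)\,b^{-2}\sum_k|\partial_kb|^2$, plus terms with at most a simple pole along $b$.

In both cases $b$ divides $\sum_k|\partial_kb|^2$. The quotient is a real-valued polynomial of degree one, that is, a Hermitian form. If $b=\ev{z|B|z}$, then $\partial_kb=\ev{z|BL_k|z}$. This proves part 1.

For the Scrooge density, $\varphi$ is a multiple of $b^{-(d+1)}$ with $b=\ev{z|\sigma^{-1}|z}$. If it is stationary, the argument above gives \eqref{eq: divisibility} with $B=\sigma^{-1}$. Its density matrix is then stationary too, so $\cL(\sigma)=0$. Conversely, assume these two conditions. Direct differentiation gives
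\begin{align*}
\cG^*b^{-(d+1)}=(d+1)(d+2)\,b^{-(d+3)}\sum_k|\partial_kb|^2+b^{-(d+2)}\ev{z|O'|z}
\end{align*}
with $O'$ Hermitian. By \eqref{eq: divisibility}, this equals $b^{-(d+2)}\ev{z|O|z}$ for a Hermitian $O$. Pairing it with $\ev{z|O|z}$ and using \eqref{eq: G} and \eqref{eq: parts}, we find
\begin{align*}
\int\ev O^2\,b^{-(d+2)}\,dm=\int\ev{\cL^\dagger(O)}\,b^{-(d+1)}\,dm .
\end{align*}
The right-hand side is a multiple of $\tr(O\,\cL(\sigma))=0$. Hence $O=0$, and $p_\sigma$ is stationary.
\end{proof}

\section{Proof of Lemma \ref{lem: squares}}\label{app: squares}
We study the map $a:\cP\to\RR^M$ given by $a(\psi)=(\ev{A_1},\dots,\ev{A_M})$. The first two steps adapt the analysis of quadratic maps between spheres in \cite{wood, lam, yiu86, yiu94}. For $c\in\RR^M$ we write $c\cdot A=\sum_jc_jA_j$.

\begin{proof}
\emph{The fibres.} The matrix $Q_c:=Q-2c\cdot A+|c|^2I$ satisfies $\ev{Q_c}=|a-c|^2$. It is therefore positive semi-definite, and the fibre $a^{-1}(c)$ consists of the rays in $E_c:=\ker Q_c$. Since $a$ is not constant, $E_c\ne\CC^d$.

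Fix $c$ in the image of $a$. Replacing $A_j$ by $A_j-c_jI$ and $Q$ by $Q_c$, we may take $c=0$. Put $E:=E_c$ and $h:=\dim E$. For $x\in E$ and $y\in E^\perp$ define
\begin{align*}
\beta_x(y):=\big(2\re\ev{x|A_j|y}\big)_j,\qquad \alpha(y):=\big(\ev{y|A_j|y}\big)_j,\qquad q(y):=\ev{y|Q|y}.
\end{align*}
The form $q$ is positive definite on $E^\perp$. The assumption, applied to $x+y$, reads $|\beta_x(y)+\alpha(y)|^2=(|x|^2+|y|^2)\,q(y)$. Separating the powers of $x$ gives
\begin{align}
|\beta_x(y)|^2=|x|^2q(y),\qquad \beta_x(y)\cdot\alpha(y)=0,\qquad|\alpha(y)|^2=|y|^2q(y).
\label{eq: hidden}
\end{align}
At a unit vector $x\in E$, the differential of $a$ vanishes along $E$ and equals the injective map $\beta_x$ along $E^\perp$. Its rank is thus $2(d-h)$ at every point of the fibre.

\emph{A common range.} Now choose $c$ so that $h$ is minimal, and fix a unit vector $x_1\in E$. The rank of $a$ is maximal at $x_1$, hence constant nearby. So $a$ maps a neighbourhood of $x_1$ onto a submanifold $\Sigma\ni c$ of dimension $2(d-h)$, and $\dim E_{c'}=h$ for all $c'\in\Sigma$. The kernels $E_{c'}$ therefore form a smooth vector bundle over $\Sigma$. Given a unit vector $x\in E$, every curve in $\Sigma$ through $c$ lifts to a curve of unit vectors through $x$ in this bundle. The range of $\beta_x$ thus contains the tangent space $T$ of $\Sigma$ at $c$. Comparing dimensions shows that $\beta_x:E^\perp\to T$ is a bijection for every non-zero $x\in E$.

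\emph{The Hurwitz equations.} Give $E^\perp$ the real inner product with quadratic form $q$, and let $J$ be multiplication by $i$ on $E^\perp$. Polarizing the first identity in \eqref{eq: hidden} gives
\begin{align*}
\beta_x^{\mathsf T}\beta_{x'}+\beta_{x'}^{\mathsf T}\beta_x=2\re\ev{x|x'} .
\end{align*}
Put $D_x:=\beta_{x_1}^{\mathsf T}\beta_x$. Since $\beta_{x_1}$ is an isometry onto $T$, we have $D_x^{\mathsf T}D_{x'}=\beta_x^{\mathsf T}\beta_{x'}$. If $\re\ev{x_1|x}=\re\ev{x_1|x'}=0$, then $D_x$ and $D_{x'}$ are skew-symmetric, and so
\begin{align*}
D_xD_{x'}+D_{x'}D_x=-2\re\ev{x|x'} .
\end{align*}
Moreover $\beta_{ix}=-\beta_xJ$. Hence $D_{ix}=-D_xJ$, and in particular $D_{ix_1}=-J$.

Extend $x_1$ to an orthonormal basis $x_1,\dots,x_h$ of $E$. If $h\ge3$, then $D_{x_3}$ anticommutes with $J$, with $D_{x_2}$ and with $D_{ix_2}=-D_{x_2}J$. The first two relations imply that it commutes with $D_{x_2}J$. This is impossible, because these operators are invertible and $E^\perp\neq0$. If $h=2$, then $D_{x_2}$ is an antilinear map on $E^\perp$ with square $-1$, so $d-2$ is even and positive. In all cases
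\begin{align*}
2(d-h)+1\ge\mu(d).
\end{align*}

\emph{One more dimension.} We know that $M\ge\dim T=2(d-h)$. Suppose that equality holds. By \eqref{eq: hidden}, $\beta_{x_1}$ and $\alpha$ map the unit sphere $S^{M-1}$ of $E^\perp$ into $\RR^M\setminus\{0\}$, and they are orthogonal at each point. Hence they are homotopic as maps into $\RR^M\setminus\{0\}$. The first is a linear isomorphism, so its topological degree is $\pm1$. The second is constant on the circles $e^{i\theta}y$. The differential of $\alpha/|\alpha|$ is therefore singular everywhere, and its topological degree is zero. This contradiction gives $M\ge2(d-h)+1\ge\mu(d)$, which is part 1.

\emph{The case $d=4$, $M\le6$.} The last inequality forces $h=2$, so $\dim T=4$. For $y\ne0$, the map $x\mapsto\beta_x(y)$ from $E$ to $T$ is injective, hence onto. By \eqref{eq: hidden}, $\alpha$ then takes values in $T^\perp$, which has dimension at most two. Apply part 1 in the two-dimensional space $E^\perp$ to the last identity of \eqref{eq: hidden}. It shows that $\alpha(y)=|y|^2\zeta$ for a fixed $\zeta\in T^\perp$. Consequently $q(y)=|\zeta|^2|y|^2$ and $\zeta\ne0$.

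For $t\in T^\perp$, the matrix $t\cdot A$ is thus $t\cdot\zeta$ times the projector $P_{E^\perp}$. For $t\in T$ it is block off-diagonal. Since $\beta_x/(|\zeta||x|)$ is an isometry from $E^\perp$, with its usual norm, onto $T$, we have $2|(t\cdot A)x|=|\zeta||t||x|$ for $x\in E$. The off-diagonal block is therefore a multiple of a unitary, and $(t\cdot A)^2=\frac14|\zeta|^2|t|^2I$. After rescaling, an orthonormal basis of $T$ gives four anticommuting Hermitian unitaries. The fifth is $2P_{E^\perp}-I$. This proves part 2.
\end{proof}

\section{Proof of Proposition \ref{prop: gap}}\label{app: gap}
We first bound the map $O\mapsto\sum_kA_kOA_k$ on traceless matrices. The identity \eqref{eq: tensor identity} then carries this bound to polynomials of every degree.

\begin{proof}
By \eqref{eq: pair products}, and since $r\ge1\ge h/2$,
\begin{align}
N:=\sum_kA_k^2=\tfrac14I+rP+\tfrac h2(I-P)\ge\big(\tfrac14+\tfrac h2\big)I .
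\label{eq: N}
\end{align}
Let $O$ be a traceless complex matrix. Write $O=O_{\rm d}+O_{\rm o}$ for its block diagonal and block off-diagonal parts with respect to $P$, and put $O_{xy}:=\ev{x|O|y}$. Norms of matrices are Hilbert-Schmidt norms. The four Hermitian operators that come from one pair \eqref{eq: pair} contribute to $\sum_k\tr(O^\dagger A_kOA_k)$ the amount
\begin{align*}
\re\tr\big(O^\dagger(LOL^\dagger+L'OL'^\dagger)\big)
&=\re\Big[\overline{\tr PO}\,\tr\Pi O-O_{ew}\bar O_{vf}-O_{we}\bar O_{fv}+O_{fw}\bar O_{ve}+O_{wf}\bar O_{ev}\Big]\\
&\le\re\big[\overline{\tr PO}\,\tr\Pi O\big]+\tfrac12\|\Pi OP\|^2+\tfrac12\|PO\Pi\|^2 .
\end{align*}
Both lines use $\kb vv+\kb ww=P$. Since $\tr O=0$, the sum over the pairs is at most $-|\tr PO|^2+\frac12\|O_{\rm o}\|^2$. The operator $P-\frac12I$ contributes $\frac14\|O_{\rm d}\|^2-\frac14\|O_{\rm o}\|^2$. Altogether,
\begin{align}
\sum_k\tr(O^\dagger A_kOA_k)\le\tfrac14\|O\|^2\qquad\text{if }\tr O=0 .
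\label{eq: one copy}
\end{align}

The space $L^2(m)$ is the orthogonal sum of the eigenspaces $\mathcal H_\ell$, $\ell\ge0$, of the Laplace-Beltrami operator. The elements of $\mathcal H_\ell$ are the harmonic polynomials $\ev{z^{\otimes\ell}|O|z^{\otimes\ell}}$, where $O$ is a uniquely determined operator on the symmetric subspace of $(\CC^d)^{\otimes\ell}$ whose partial trace over one factor vanishes. Each $\mathcal H_\ell$ is unitarily invariant, so by \eqref{eq: sum of rotations} it is preserved by $\cW$. Let $\hat A_k:=\sum_{i=1}^\ell A_k^{(i)}$, where the superscript indicates the tensor factor. Then $-\cW$ acts as
\begin{align*}
O\mapsto\frac12\Big\{\sum_k\hat A_k^2,\,O\Big\}-\sum_k\hat A_kO\hat A_k .
\end{align*}
Let $\ell\ge1$. By \eqref{eq: tensor identity} and \eqref{eq: N}, on the symmetric subspace
\begin{align*}
\sum_k\hat A_k^2=\sum_iN^{(i)}+\frac{\ell(\ell-1)}4\ge\frac{h\ell}2+\frac{\ell^2}4 .
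\end{align*}
Expand $O$ in matrix units on the last $\ell-1$ factors. The coefficients are traceless $d\times d$ matrices, so permutation symmetry and \eqref{eq: one copy} give
\begin{align*}
\sum_k\tr(O^\dagger\hat A_kO\hat A_k)=\ell^2\sum_k\tr\big(O^\dagger A_k^{(1)}OA_k^{(1)}\big)\le\frac{\ell^2}4\|O\|^2 .
\end{align*}
Every eigenvalue of $-\cW$ on $\mathcal H_\ell$ is therefore at least $h\ell/2$. For $\ell=1$ and $O=\kb{e_1}{f_1}$ we have $\sum_kA_kOA_k=O/4$, which gives the eigenvalue $h/2$. So the gap is exactly $h/2$.

The total jump rate is
\begin{align*}
\tr C=\tr\big(N-\tfrac14I\big)+\big\|P-\tfrac hdI\big\|^2=\frac{h(d-h)(d+1)}d ,
\end{align*}
which gives $\lambda_{\rm dep}=d\tr C/(d^2-1)=h(d-h)/(d-1)$. Finally, for $t\ge1$, the quantity $P_t(x,y)-1$ is the $L^2(m)$ inner product of $P_{1/2}(x,\cdot)-1$ with $P_{t-1}\big(P_{1/2}(\cdot,y)-1\big)$. The kernel $P_{1/2}$ is bounded, so \eqref{eq: convergence} holds with $\lambda=h/2$.
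\end{proof}

\section{Proof of Theorem \ref{thm: reversible}}\label{app: reversible}
Reversibility attaches to each state $z$ a matrix $Y(z)$ that annihilates $z$. Up to a multiple of the identity, this matrix depends on only $K$ complex parameters. If $K$ is small, $Y$ is constant on large sets, and this forces a whole linear space of matrices to be singular. An integration by parts shows that one member of this space cannot be singular.

\begin{proof}
Assume that $d>2K$. Let $p$ be the reversible density, and put $u:=\log p-(d+2)\log|z|^2$. For any matrix $N$, the function $\bar\partial_Nu$ has degree zero.

\emph{The reversibility equation.} By \eqref{eq: G} and \eqref{eq: parts}, symmetry of $\cW$ in $L^2(p\,dm)$ means that $e^u\,\cG F=\cG^*(e^uF)$ for every $F$ of degree one. The second derivatives of $F$ cancel. At a point where a real $F$ vanishes, what remains is
\begin{align*}
\re\Big[\sum_k\big(\bar\partial_ku+\overline{\tr L_k}\big)\,\partial_kF-2\,\partial_GF\Big]=0 .
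\end{align*}
At a given $z$, apply this to $F(z')=2\re\big(\ev{y|z'}\ev{z'|z}\big)$ for all $y\perp z$. With $a_k:=\bar\partial_ku$ and $G_0:=2G-\sum_k\overline{\tr L_k}\,L_k$, we find that $z$ is an eigenvector of $\sum_ka_k(z)L_k-G_0$. Thus there is a smooth function $\theta$ on $\cP$ such that
\begin{align}
Y(z)\,z=0,\qquad Y(z):=\sum_ka_k(z)L_k-G_0-\theta(z)I .
\label{eq: Y}
\end{align}

\emph{The matrix $Y$ near a maximum of $p$.} Consider the Hermitian form
\begin{align*}
\Theta_z(x,y):=-\sum_{i,j}\bar x_j\,y_i\,\frac{\partial^2u}{\partial z_i\partial\bar z_j}(z).
\end{align*}
Since $\partial_Iu$ is constant, $\Theta_z$ descends to $\CC^d/\CC z$. On this quotient the complex Hessian of $\log|z|^2$ is positive definite. The complex Hessian of $\log p$ is negative semi-definite at a maximum of $p$. Hence $\Theta_z$ is an inner product on $\CC^d/\CC z$ for all $z$ in a non-empty open set $\mathcal O\subset\cP$.

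The holomorphic derivative of \eqref{eq: Y} in the direction $y$ gives
\begin{align*}
Y(z)\,y\equiv\sum_k\Theta_z(L_kz,y)\,L_kz\pmod{\CC z}.
\end{align*}
For $z\in\mathcal O$, the map induced by $Y(z)$ on $\CC^d/\CC z$ is therefore self-adjoint for $\Theta_z$, and its range is spanned by the classes of the $L_kz$. Let $U(z)$ be the sum of the generalized eigenspaces of $Y(z)$ with non-zero eigenvalue. The quotient map sends $U(z)$ isomorphically onto that range. So $\dim U(z)\le K$, $z\notin U(z)$, and there are unique numbers $\chi_k(z)$ with
\begin{align*}
\big(L_k-\chi_k(z)\big)z\in U(z).
\end{align*}

\emph{Level sets.} Let $\mathcal O'$ be the non-empty open subset of $\mathcal O$ on which the differential of $a=(a_1,\dots,a_K):\mathcal O\to\CC^K$ has its largest rank. Through each $z\in\mathcal O'$ passes a connected submanifold $\mathcal F\subset\mathcal O'$ of real dimension at least $2(d-1-K)$ on which $a$ is constant. On $\mathcal F$, the function $\theta$ is a continuous eigenvalue of a fixed matrix. So $\theta$, $Y$ and $U$ are constant on $\mathcal F$. Let $\pi$ be the projection onto the generalized kernel of $Y$ along $U$. Then $\pi L_kz'=\chi_k(z')z'$ for $z'\in\mathcal F$, and the same argument shows that $\chi_k$ is constant on $\mathcal F$. If $S$ is the linear span of $\mathcal F$, we conclude that
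\begin{align}
\big(L_k-\chi_k(z)\big)S\subset U,\qquad \dim S\ge d-K>K\ge\dim U .
\label{eq: compression}
\end{align}
Every matrix that maps $S$ into $U$ is singular. In particular $\chi_k(z)$ is an eigenvalue of $L_k$, so $\chi=(\chi_k)_k$ takes only finitely many values on $\mathcal O'$.

\emph{Removing the scalar term.} For each of these finitely many values, the family $((L_k-\chi_k)z)_k$ has its largest rank for $z$ in a dense open subset of $\cP$. The same holds for the family $(z,L_1z,\dots,L_Kz)$. Choose $z_0\in\mathcal O'$ in all these sets. From now on $\mathcal F$, $S$, $U$ and $\chi$ are those of $z_0$, and $N_k:=L_k-\chi_kI$. The vectors $N_kz_0$ lie in $U$, while $z_0$ does not. The largest ranks of $(N_kz)_k$ and of $(z,N_1z,\dots,N_Kz)$ therefore differ by one. It follows that
\begin{align}
z\notin\operatorname{span}(N_1z,\dots,N_Kz)\qquad\text{for all $z$ in a dense open set.}
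\label{eq: independent}
\end{align}
Since $a_k-\bar\partial_{N_k}u$ is constant, \eqref{eq: Y} can be rewritten as
\begin{align*}
\sum_k(\bar\partial_{N_k}u)\,N_kz-G_1z-\theta_1(z)\,z=0,
\end{align*}
with a constant matrix $G_1\in2G+\operatorname{span}(I,N_1,\dots,N_K)$ and a smooth function $\theta_1$ on $\cP$. Applying $\partial/\partial\bar z_j$ shows that $(\partial\theta_1/\partial\bar z_j)\,z$ lies in the span of the $N_kz$. By \eqref{eq: independent} and continuity, $\theta_1$ is holomorphic on $\cP$, hence constant. Absorbing it into $G_1$, we obtain
\begin{align}
G_1z=\sum_k(\bar\partial_{N_k}u)\,N_kz\qquad\text{for all }z\ne0 .
\label{eq: G1}
\end{align}
By \eqref{eq: compression} and \eqref{eq: G1}, the $N_k$ and $G_1$ all map $S$ into $U$. So does
\begin{align*}
G_2:=\frac{d+1}{d+2}\,G_1+\sum_k\overline{\tr N_k}\,N_k .
\end{align*}
Thus $G_2$ is singular, and there is a vector $v\ne0$ with $\langle v|G_2=0$.

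\emph{Integration by parts.} The positive function $\phi:=e^{(d+1)u/(d+2)}$ has degree $-(d+1)$. Apply the second identity of \eqref{eq: parts} with the matrix $N_k$ to $\Phi=\phi\,\ev{v|N_k|z}\ev{z|v}$, and sum over $k$. By \eqref{eq: G1}, the result is
\begin{align*}
0=\int\phi\,\Big(\ev{v|G_2|z}\ev{z|v}+\sum_k|\ev{v|N_k|z}|^2\Big)\,dm .
\end{align*}
The first term vanishes, so $\langle v|N_k=0$ for all $k$. Then also $\langle v|G_1=0$. Hence $\langle v|L_k=\chi_k\langle v|$, and $\langle v|G$ is a multiple of $\langle v|$.

By \eqref{eq: G}, the function $f:=|\ev{v|\psi}|^2$ is now an eigenfunction of $\cW$. Since $\int\cW f\,p\,dm=0$ and $\int fp\,dm>0$, its eigenvalue is zero. Using stationarity once more,
\begin{align*}
0=\int\cW(f^2)\,p\,dm=2\sum_k\int|\partial_kf|^2\,p\,dm=2\sum_k\int|\chi_k-l_k|^2f^2\,p\,dm .
\end{align*}
Therefore $l_k=\chi_k$ on a dense set of states, and every $L_k$ is scalar. This contradicts the assumption that the diffusion is dissipative. Hence $d\le2K$.
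\end{proof}

\end{document}
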